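# Minimax Safety Recovery with Barrier Certificates under Drifting Kernel Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a barrier-certified adaptive controller must be unsafe when the dynamics is unknown and keeps changing. Ohnishi, Wang, Notomista and Egerstedt proved Lyapunov stability of the safe set for a finite-dimensional model, assuming that one parameter explains all the data and that the certificate is feasible for the running estimate. We give a learning rule that needs none of these three conditions. The parameter may drift in a Hilbert space, and it is enough that the true system admits a certificate. Besides stability, we prove that the number of unsafe instants is $O(rP/\varrho)$, where $P$ is the total variation of the parameter, $\varrho$ is the certificate margin, and $r$ is an effective dimension of the regressors. The bound requires no excitation and does not otherwise depend on the horizon. The controller knows neither $P$ nor $r$. For every normalized continuous kernel on a compact set, we prove a lower bound for deterministic controllers that matches up to constants, in front of the bound and in the resolution at which $r$ is measured. Disturbances of order $\varrho/\sqrt r$ are tolerated, and this order cannot be improved in general.

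## I. Introduction

An agent that learns while it operates has to respect state constraints before it knows its own dynamics. A control barrier certificate turns such a constraint into a condition on the current input, but the condition must be checked against a model. If the dynamics changes without warning, the model is wrong and some violations cannot be prevented. The question is then how many there must be.

Ohnishi et al. [1, Theorem IV.1] gave a qualitative answer. They combined a discrete-time certificate with an estimator that monotonically approaches the parameters consistent with the data, and proved stability of the augmented state formed by the state and the estimate. Their theorem has four restrictions.

1. One parameter is consistent with all the data, so the dynamics has stopped changing. Continuing change is left open in [1].
2. The certificate is feasible for every estimate that the learner produces.
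3. The parameter is finite-dimensional.
4. Attraction to the safe set is proved only if the estimate is contradicted by the new datum at every instant at which the augmented state is outside the target set.

In this paper, we remove these restrictions together by changing the estimator. Let $P$ be the initial parameter error plus the total drift, and let $D$ be the smaller of $P$ and the diameter of the parameter set. Let $r(\delta)$ be the least dimension of a subspace that approximates all regressors within $\delta$. Normalize the regressors and the barrier function, fix the barrier rate, and start from a safe state without disturbances. We show that the minimax number of unsafe instants, over deterministic controllers, lies between

$$
c\;r\!\left(\frac{10\varrho}{D}\right)\frac P\varrho
\qquad\text{and}\qquad
C\;r\!\left(\frac{\varrho}{32D}\right)\frac P\varrho
$$

(Theorems IV.1 and IV.2). The constants do not depend on the kernel. For a general $r$-dimensional model the order is $rP/\varrho$. For a Matérn kernel it is an explicit power of $P/\varrho$ greater than one.

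The main difficulty is that the models admitting a certificate form a nonconvex set that changes with the state. The estimate must lie in this set, so it cannot be an average or a center of the plausible models. We choose the certifiable model that needs the least unexplained drift, and then grant that amount of drift to all models. The total granted never exceeds the true drift. A determinant argument converts this fact into a bound on the prediction errors at all scales at once.

## II. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $(\cdot)^{\mathsf T}$ is the adjoint, and $[t]_+:=\max\{t,0\}$. We write $\|z\|_Q:=\langle z,Qz\rangle^{1/2}$. Logarithms are natural.

### A. Related Work

*1) Barrier certificates with learned models:* Discrete-time barrier functions are due to Agrawal and Sreenath [2]. Adaptive barrier functions [3], [4] keep a safe set invariant under a constant unknown parameter. The recent discrete-time version [5] requires a certificate tightened against the parameter uncertainty. Learning under barrier constraints is analyzed in [6], and exploration when the certificate is infeasible in [7], both for stationary dynamics. These works prevent violations, which is impossible in our setting.

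*2) Consistent model chasing:* The closest quantitative results are those of Ho, Le, Doyle and Yue [8]. They bound the number of mistakes when the parameter is constant and a robust controller is available for every candidate model. Their competitive bound is obtained for convex consistent sets. Their bound for nonconvex sets [8, Theorem 2.10] involves a packing number, which is in general exponential in the dimension.

Yu, Gupta and Wierman [9] stabilize drifting linear systems, assuming that every model in a known polytope is stabilizable. They note that this can fail, and suggest a heuristic for that case [9, Remark 1]. Their estimator is built on the work function of convex body chasing [10], [11], which is also our starting point.

*3) Learning under drift:* Regret bounds with a variation budget are known for linear bandits [12], [13] and model-based reinforcement learning [14]. They grow with the horizon. Under stochastic noise, even the regret relative to a threshold does so [15].

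Our counting lemma is in the spirit of eluder-dimension bounds [16] and discounted determinant arguments [13]. Its auxiliary matrices use two devices from recursive least squares: forgetting toward a fixed matrix [17], and acting on eigenvalues to keep them bounded [18]. The amplification of model errors by $\sqrt r$ is known from [19], [20].

### B. System Model

We consider

$$
x_{n+1}=\psi(x_n,u_n;h_n^*)+w_n,\qquad
\psi(x,u;h):=f(x,u)+\Xi(x,u)h, \tag{II.1}
$$

with state $x_n\in\mathbb R^{n_x}$ and input $u_n\in\mathcal U$. The map $f$ and the bounded linear operators $\Xi(x,u):\mathcal H\to\mathbb R^{n_x}$ are known. The parameters $h_n^*$ and the disturbances $w_n$ are unknown. A kernel model corresponds to $\Xi(x,u)h=h(x,u)$, with $\mathcal H$ a reproducing kernel Hilbert space (RKHS).

The controller has an initial guess $\bar h$, a closed convex parameter set $\mathcal P\ni\bar h$ of diameter $R\in(0,\infty]$, and a disturbance bound $\varepsilon\ge0$. The choice $\mathcal P=\mathcal H$ is allowed. With $h_{-1}^*:=\bar h$, define

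$$
P_N:=\sum_{n=0}^N\|h_n^*-h_{n-1}^*\|,\qquad D_N:=\min\{P_N,R\}.
$$

The safe set is $\mathcal C:=\{x:B(x)\ge0\}$. The depth of a violation is $b_n:=[-B(x_n)]_+$.

## III. Safe Learning Framework

### A. Discrete-time Control Barrier Functions

Fix a rate $\eta\in(0,1]$ and a margin $\varrho\ge0$. As in [1], an input $u$ is *certified* for the model $h$ at time $n$ if

$$
B(\psi(x_n,u;h))\ge(1-\eta)B(x_n)+\varrho. \tag{III.1}
$$

The certifiable models, and the models consistent with the next observation, are

$$
F_n:=\{h\in\mathcal P:\text{(III.1) holds for some }u\in\mathcal U\},
$$

$$
\Omega_n:=\{h\in\mathcal P:\|x_{n+1}-\psi(x_n,u_n;h)\|\le\varepsilon\}.
$$

**Example III.1.** Let $x_{n+1}=x_n-1+h_n^*u_n$, with $|u_n|\le1$, $B(x)=x$ and $\varrho\le1$. At $x_n=0$ we have $F_n=\{h:|h|\ge1+\varrho\}$. Suppose the gain reverses from $2$ to $-2$. A relaxed projection with step size $1/2$ moves the estimate from $2$ to $0$. The estimate is closer to the truth, but it no longer admits a certificate at the boundary, although the true system still does.

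### B. Adaptive Model Learning with a Truncated Work Function

**Algorithm 1.** Set $W_0(h):=\|h-\bar h\|$. At each time $n\ge0$:

1. Choose $h_n\in\operatorname{argmin}_{h\in F_n}W_n(h)$, and set $\sigma_n:=W_n(h_n)$.
2. Apply any input $u_n$ certified for $h_n$.
3. Observe $x_{n+1}$, and set

$$
W_{n+1}(h):=\min_{v\in\Omega_n}\big\{[W_n(v)-\sigma_n]_++\|h-v\|\big\}. \tag{III.2}
$$

The value $W_n(h)$ measures the drift, beyond that already granted, needed to explain the data and arrive at $h$. There is no step size, window length or forgetting factor. Step 2 leaves the choice among certified inputs to an exploration rule or a learned policy.

## IV. Analysis of Safety Recovery

### A. Safety Recovery under Drift

**Assumption IV.1.**

1. *Regularity:* $\mathcal U$ is a compact metric space, and $f$ and $\Xi$ are norm-continuous in $u$.
2. *Bounded regressors:* the vectors $\Xi(x,u)^{\mathsf T}a$ with $\|a\|=1$ belong to a set $\mathcal G\subset\mathcal H$ whose elements have norm at most $K>0$.
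3. *Lipschitz barrier:* $B$ is Lipschitz on $\mathbb R^{n_x}$ with constant $\nu>0$.
4. *Prior bounds:* $h_n^*\in\mathcal P$ and $\|w_n\|\le\varepsilon$ for all $n$.
5. *Feasibility:* for each $n$, the set $F_n$ contains $h_n^*$ or a minimizer of $W_n$ over $\mathcal H$.

*Remark IV.1 (On Assumption IV.1).* Item 1 is used only to ensure that the minimum in Step 1 is attained. Items 2 and 3 are as in [1]. The second alternative in item 5 is the counterpart of the feasibility hypothesis of [1]. The first alternative asks only that the true system admit a certificate at the visited states.

**Definition IV.1.** For $\delta\ge0$, the *effective dimension* $r(\delta)$ is the least dimension of a linear subspace $V$ such that $\operatorname{dist}(g,V)\le\delta$ for all $g\in\mathcal G$.

Thus $r(\cdot)$ inverts the Kolmogorov widths of $\mathcal G$. It is at most $\dim\mathcal H$, and it is finite for all $\delta>0$ if $\mathcal G$ is compact. Denote the prediction error by

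$$
e_n:=\|x_{n+1}-\psi(x_n,u_n;h_n)\|.
$$

**Theorem IV.1.** *Under Assumption IV.1, Algorithm 1 is well defined. The following hold for every $N\ge0$ and every $\delta\ge0$ with $r:=r(\delta)<\infty$.*

*(a) Stability. We have $\|h_N-h_N^*\|\le2D_N$ and*

$$
b_{N+1}\le(1-\eta)^{N+1}b_0+\eta^{-1}\big[\nu(2KD_N+\varepsilon)-\varrho\big]_+.
$$

*(b) Errors at all scales. For $1\le k\le N+1$, the $k$th largest of $e_0,\dots,e_N$ is at most*

$$
\frac{32\,rKP_N}{k}+8\delta D_N+(1+8\sqrt r)\,\varepsilon. \tag{IV.1}
$$

*(c) Recovery. Suppose that $\varrho>0$ and*

$$
8\delta D_N+(1+8\sqrt r)\,\varepsilon\le\frac{\varrho}{4\nu}. \tag{IV.2}
$$

*Then the number of $n\in\{1,\dots,N+1\}$ with $x_n\notin\mathcal C$ is at most*

$$
\frac1\eta\log\Big(1+\frac{2\eta b_0}{\varrho}\Big)+C_\eta\,\frac{r\nu KP_N}{\varrho},
\qquad C_\eta:=128\Big(2+\log\frac1\eta\Big).
$$

*Proof.* See Appendix C. ∎

*Remark IV.2 (On Theorem IV.1).* For a constant parameter $h^*$ and $\nu\varepsilon\le\varrho$, part (a) gives

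$$
\sup_n\big(b_n+\|h_n-h^*\|\big)\le b_0+2(1+\nu K/\eta)\|\bar h-h^*\|.
$$

This is stability of the augmented state with a linear gain. Now let $\mathcal G$ be compact, $\varepsilon=0$ and $\varrho>0$. If the total drift is finite, part (c) shows that the state remains in $\mathcal C$ from some time on. If the drift never stops but $R<\infty$, the long-run fraction of unsafe instants is at most

$$
C_\eta\;r\!\Big(\frac{\varrho}{32\nu R}\Big)\frac{\nu K}{\varrho}\,\limsup_{N\to\infty}\frac{P_N}{N}.
$$

Convergence of $h_n$ to the true parameter is not claimed, since it cannot be guaranteed without excitation.

The proof rests on two lemmas. The first says that each estimate is the endpoint of a consistent path, and that one sequence $(\sigma_n)$ controls every final segment of all these paths. Put $\tau_n:=\sum_{i=0}^n\sigma_i$ and $\tau_{-1}:=0$.

**Lemma IV.1.** *Under Assumption IV.1, the minima in Algorithm 1 are attained and $\tau_n\le P_n$. For each $n$ there are points $v_{-1}=\bar h$, $v_i\in\Omega_i$ for $0\le i<n$, and $v_n=h_n$ such that*

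$$
\sum_{i=m}^n\|v_i-v_{i-1}\|\le\sum_{i=m}^n\sigma_i,\qquad0\le m\le n. \tag{IV.3}
$$

*Proof.* See Appendix A. ∎

The second says that such paths cannot often end in a large error, even when a different path is used each time.

**Lemma IV.2.** *Let $g_1,\dots,g_k\in\mathcal H$ have norm at most $K$ and lie within distance $\delta$ of a subspace $V$ of finite dimension $r\ge1$. Let $\Delta_1,\dots,\Delta_k\ge0$ have sum $T$. Suppose that for each $j\le k$ there are vectors $z_0^j=0,z_1^j,\dots,z_j^j$, of norm at most $Z$, with*

$$
|\langle g_i,z_i^j\rangle|\le\xi\quad(1\le i<j),\qquad
\sum_{i=m}^j\|z_i^j-z_{i-1}^j\|\le\sum_{i=m}^j\Delta_i\quad(1\le m\le j),
$$

*where $\xi\ge0$. Then*

$$
\min_{j\le k}|\langle g_j,z_j^j\rangle|\le\frac{16\,rKT}{k}+4\delta Z+4\sqrt r\,\xi.
$$

*Proof.* See Appendix B. ∎

Condition (IV.2) asks for a smaller disturbance than the tolerance $\varepsilon=\varrho/\nu$ allowed in [1]. If the feasibility hypothesis of [1] is retained, the same algorithm tolerates the full amount, in any dimension.

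**Proposition IV.1.** *Let Assumption IV.1 hold, with the second alternative of item 5 for all $n\le N$. Then $\sum_{n=0}^N[e_n-\varepsilon]_+^2\le K^2P_N^2$. If also $\nu\varepsilon\le\varrho$, then*

$$
\Big(\sum_{n=0}^{N+1}b_n^2\Big)^{1/2}\le\frac{b_0}{\sqrt\eta}+\frac{\nu KP_N}{\eta}.
$$

*Proof.* See Appendix D. ∎

*Remark IV.3 (On Proposition IV.1).* The consistency and cost assumptions of [1] provide a constant parameter satisfying (II.1) with $\varepsilon=\varrho/\nu$. In that regime the proposition gives $b_n\to0$, without the additional hypothesis used for attraction in [1].

### B. Optimality of the Recovery Bound

A *deterministic controller* is any rule that selects $u_n$ as a function of $x_0,\dots,x_n$. It need not use certificates, and it may know the drift budget.

**Theorem IV.2.** *Let $\mathcal G=-\mathcal G$ be a nonempty compact set of vectors of norm $K$. Let $\varrho,P>0$, $R\in(0,\infty]$, $\eta\in(0,1]$ and $D:=\min\{P,R\}$. There is a scalar system (II.1), with regressors in $\mathcal G$, a parameter set of diameter $R$, $\nu=1$, $\varepsilon=0$ and $x_0\in\mathcal C$, that has the following property.*

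*For every deterministic controller there is a parameter sequence, with $\sup_NP_N\le P$ and $h_n^*\in F_n$ for all $n$, for which the number of unsafe instants is at least*

$$
\frac1{16}\;r\!\Big(\frac{10\varrho}{D}\Big)\frac{KP}{\varrho}.
$$

*Proof.* See Appendix E. ∎

*Remark IV.4 (On Theorem IV.2).* On every system with these data that satisfies Assumption IV.1, Algorithm 1 has at most $C_\eta\,r(\varrho/(32D))KP/\varrho$ unsafe instants. This proves the two-sided estimate in the introduction. It applies to $\mathcal G=\{\pm\kappa(\cdot,z)\}$ for each continuous kernel on a compact set with $\kappa(z,z)=K^2$.

The factor $\sqrt r$ in (IV.2) is also needed. The next statement follows the argument of [19], [20], using the nearly orthogonal vectors of DeVore [21].

**Proposition IV.2.** *Let $p$ be prime, let $1\le s<p$ be an integer, and put $r=p^2$. There is a system with $\mathcal H=\mathbb R^r$, $K=\nu=1$, $x_0\in\mathcal C$ and $\varepsilon=2s\varrho/\sqrt r$, where $\varrho>0$, on which every deterministic controller can be made unsafe for $r^{(s+1)/2}-1$ instants. The parameter can be taken constant and certifiable, with $P_N=2\varrho$.*

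*Proof.* See Appendix F. ∎

Already for $s=2$, this exceeds the $O(r)$ bound that holds under (IV.2).

## V. Examples

We evaluate the minimax number of unsafe instants for $K=\nu=1$, $\varepsilon=0$, $R=\infty$ and fixed $\eta$. Write $\Lambda:=P/\varrho$.

*1) Parametric models:* If $\mathcal G$ is the unit sphere of $\mathbb R^r$, then $r(\delta)=r$ for $\delta<1$. The minimax number is $\Theta(r\Lambda)$ for $\Lambda>10$.

*2) Gaussian kernels:* Let $\kappa(z,z')=\exp(-\|z-z'\|^2/2)$ on $[0,1]^L$. In the monomial expansion of $\kappa(\cdot,z)$, the terms of degree above $m$ have squared norm

$$
e^{-\|z\|^2}\sum_{j>m}\frac{\|z\|^{2j}}{j!}\le e^L2^{-m}.
$$

Hence $r(\delta)=O(\log^L(1/\delta))$, and the minimax number is $O(\Lambda\log^L\Lambda)$ as $\Lambda\to\infty$.

*3) Matérn kernels:* Let the RKHS of a normalized kernel be $H^s([0,1]^L)$, with an equivalent norm and $s>L/2$. We have

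$$
\operatorname{dist}(\kappa(\cdot,z),V)=\sup\{|h(z)|:\|h\|\le1,\ h\perp V\}.
$$

So the Kolmogorov widths of $\mathcal G$ are the Gelfand widths of the unit ball of $H^s$ in the uniform norm. The $m$th of these has order $m^{1/2-s/L}$ [22]. Therefore $r(\delta)=\Theta(\delta^{-2L/(2s-L)})$, and the minimax number is

$$
\Theta\big(\Lambda^{(2s+L)/(2s-L)}\big).
$$

## VI. Conclusion

Safety can be recovered under continuing drift, with a nonparametric model, when only the true system is assumed to admit a barrier certificate. For a fixed barrier rate, the optimal number of unsafe instants is the drift, measured in units of the margin, times the effective dimension.

Three questions remain. The upper bound contains a factor $2+\log(1/\eta)$ that the lower bound does not. The lower bound does not cover the expected performance of randomized controllers. Finally, we make no claim of computational efficiency: evaluating $W_n$ is a convex program that grows with $n$, and Step 1 is nonconvex in general.

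## Appendix A. Proof of Lemma IV.1

*Attainment.* We show by induction that $W_n$ is nonnegative, convex and 1-Lipschitz, with $W_n(h)\ge\|h-\bar h\|-\tau_{n-1}$. This holds for $n=0$.

A minimizing sequence in the nonempty set $F_n$ is bounded. Pass to a subsequence that converges weakly and whose certified inputs converge in $\mathcal U$. The predictions converge, because $\Xi$ is norm-continuous and has finite-dimensional range. Since $\mathcal P$ is weakly closed, the limit belongs to $F_n$. It is a minimizer by weak lower semicontinuity.

The set $\Omega_n$ is closed and convex, and contains $h_n^*$. The objective in (III.2) is continuous, jointly convex, and coercive in $v$. Its minimum is therefore attained, and $W_{n+1}$ is nonnegative, convex and 1-Lipschitz. The lower bound on $W_{n+1}$ follows from the triangle inequality.

*Total granted drift.* Either alternative in Assumption IV.1.5 gives $\sigma_n\le W_n(h_n^*)$. Taking $v=h_n^*$ in (III.2), we obtain

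$$
W_{n+1}(h_{n+1}^*)\le W_n(h_n^*)-\sigma_n+\|h_{n+1}^*-h_n^*\|.
$$

Since $W_0(h_0^*)=P_0$, it follows that $\sigma_n\le W_n(h_n^*)\le P_n-\tau_{n-1}$. Thus $\tau_n\le P_n$.

*The path.* Start from $v_n=h_n$. For $i=n,\dots,1$, let $v_{i-1}\in\Omega_{i-1}$ attain the minimum defining $W_i(v_i)$. Put $y_i:=[W_i(v_i)-\sigma_i]_+$ and $y_{-1}:=0$. For $0\le i\le n$,

$$
y_{i-1}+\|v_i-v_{i-1}\|=W_i(v_i)\le y_i+\sigma_i.
$$

Sum over $i=m,\dots,n$. Since $y_n=0$ and $y_{m-1}\ge0$, this gives (IV.3). ∎

## Appendix B. Proof of Lemma IV.2

By scaling, assume $K=1$. We may also assume $0<\delta\le1$: a larger $\delta$ can be replaced by $1$, and $\delta=0$ follows by a limit. Replace $\mathcal H$ by the finite-dimensional span of $V$ and the given vectors.

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and set

$$
\mu:=\delta^2,\qquad\beta:=\frac r{r+1},\qquad\gamma:=\log\frac1\beta.
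$$

Start from $Q_1:=I-\Pi+\mu\Pi$. Obtain $\tilde Q_j$ from $Q_j+g_jg_j^{\mathsf T}$ by replacing each eigenvalue greater than $1$ by $1$, and put

$$
Q_{j+1}:=\beta\tilde Q_j+(1-\beta)\mu I.
$$

The eigenvalues of every $Q_j$ and $\tilde Q_j$ lie in $[\mu,1]$, and $\tilde Q_j\preceq Q_j+g_jg_j^{\mathsf T}$. Let $s_j:=\|g_j\|_{Q_j^{-1}}$.

*Step 1: the geometric mean of the $s_j$ is at most $4$.* On $g_j^\perp$, the quadratic form of $Q_j+g_jg_j^{\mathsf T}$ is bounded by that of $I$. So at most one eigenvalue exceeds $1$, and it is at most $2$. By the matrix determinant lemma,

$$
\det\tilde Q_j\ge\tfrac12(1+s_j^2)\det Q_j. \tag{B.1}
$$

Define $\omega_j:=\mu^{-1}\operatorname{tr}(\Pi(Q_j-\mu I))\ge0$, and define $\tilde\omega_j$ in the same way from $\tilde Q_j$. Then $\omega_1=0$ and $\omega_{j+1}=\beta\tilde\omega_j$. Also $\tilde\omega_j\le\omega_j+1$, because $\|\Pi g_j\|^2\le\mu$. Summing gives

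$$
\omega_{k+1}+(1-\beta)\sum_{j=1}^k\tilde\omega_j\le k. \tag{B.2}
$$

By convexity, $\beta^t\le1-(1-\beta)t$ for $t\in[0,1]$. For an eigenvalue $\lambda$ of $\tilde Q_j$, take $t=1-\mu/\lambda$ to get

$$
\beta\lambda+(1-\beta)\mu\ge\lambda\,\beta^{\,1-\mu/\lambda}.
$$

The matrix $I-\mu\tilde Q_j^{-1}$ is bounded above by both $I$ and $\mu^{-1}(\tilde Q_j-\mu I)$. Using the first bound on $V$ and the second on $V^\perp$, its trace is at most $r+\tilde\omega_j$. Hence

$$
\log\det Q_{j+1}\ge\log\det\tilde Q_j-\gamma(r+\tilde\omega_j). \tag{B.3}
$$

Apply Hadamard's inequality in an orthonormal basis adapted to $V\oplus V^\perp$. Together with $\log t\le t-1$, it gives

$$
\log\det Q_{k+1}\le\log\det Q_1+\omega_{k+1}. \tag{B.4}
$$

Combining (B.1)–(B.4), and using $\gamma\ge1-\beta$, we obtain

$$
\sum_{j=1}^k\log\frac{1+s_j^2}{2}
\le\gamma rk+\omega_{k+1}+\gamma\sum_{j=1}^k\tilde\omega_j
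\le\gamma rk+\frac{\gamma k}{1-\beta}=(2r+1)\gamma k.
$$

With $t=1/(2r+1)$, we have $(2r+1)\gamma=2(1+t^2/3+t^4/5+\cdots)$. This is largest at $r=1$, where it equals $\log8$. Therefore $\prod_j(1+s_j^2)\le16^k$, which proves the claim.

*Step 2: the endpoints are small on average in these metrics.* Let $A:=(r\xi^2+\delta^2Z^2)^{1/2}$. Fix $j$, and write $m_i:=\|z_i^j\|_{Q_i}$ and $\ell_i:=\|z_i^j-z_{i-1}^j\|$. For $1\le i<j$,

$$
\|z_i^j\|_{Q_{i+1}}^2\le\beta(m_i^2+\xi^2)+(1-\beta)\mu Z^2=\beta m_i^2+(1-\beta)A^2.
$$

On $[0,\infty)$, the function $m\mapsto(\beta m^2+(1-\beta)A^2)^{1/2}$ is increasing and $\sqrt\beta$-Lipschitz, and it fixes $A$. Since $Q_{i+1}\preceq I$, it follows that

$$
[m_{i+1}-A]_+\le\sqrt\beta\,[m_i-A]_++\ell_{i+1}.
$$

Also $m_1\le\ell_1$. Thus

$$
\|z_j^j\|_{Q_j}\le A+\sum_{i=1}^j\beta^{(j-i)/2}\ell_i\le A+\sum_{i=1}^j\beta^{(j-i)/2}\Delta_i.
$$

The last inequality holds because the weights increase with $i$. The weighted sum is therefore a nonnegative combination of the tail sums bounded in the hypothesis.

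Now average over $j$. Since $(1-\sqrt\beta)^{-1}\le2(r+1)\le4r$,

$$
\frac1k\sum_{j=1}^k\|z_j^j\|_{Q_j}\le A+\frac{4rT}{k}.
$$

*Step 3: conclusion.* By Cauchy–Schwarz, $|\langle g_j,z_j^j\rangle|\le s_j\|z_j^j\|_{Q_j}$. The minimum over $j$ is at most the geometric mean. Steps 1 and 2 and the arithmetic–geometric mean inequality bound this by $4(A+4rT/k)$. Finally, $A\le\sqrt r\,\xi+\delta Z$. ∎

## Appendix C. Proof of Theorem IV.1

Lemma IV.1 shows that the algorithm is well defined. By (III.1) and the Lipschitz property of $B$,

$$
b_{n+1}\le[(1-\eta)b_n-\varrho+\nu e_n]_+. \tag{C.1}
$$

*(a)* Lemma IV.1 gives $\|h_n-\bar h\|\le\tau_n\le P_n$. Also $\|h_n^*-\bar h\|\le P_n$, and both points lie in $\mathcal P$. Hence $\|h_n-h_n^*\|\le2D_n$ and $e_n\le2KD_n+\varepsilon$. Iterating (C.1) proves (a).

*(b)* If $r=0$, every regressor has norm at most $\delta$, so $e_n\le2\delta D_N+\varepsilon$. Assume therefore that $r\ge1$.

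Let $n_1<\dots<n_k$ be the times of the $k$ largest errors, and put $n_0:=-1$. Let $v^j$ be the path of Lemma IV.1 that ends at $h_{n_j}$. Define

$$
z_i^j:=v_{n_i}^j-h_{n_i}^*,\qquad0\le i\le j.
$$

Write $\Xi_n:=\Xi(x_n,u_n)$. Choose a unit vector $a_j$ with $\langle a_j,\Xi_{n_j}z_j^j\rangle=\|\Xi_{n_j}z_j^j\|$, and let $g_j:=\Xi_{n_j}^{\mathsf T}a_j\in\mathcal G$. Then

$$
e_{n_j}\le\langle g_j,z_j^j\rangle+\varepsilon.
$$

We verify the hypotheses of Lemma IV.2.

- We have $z_0^j=0$. Both $v_{n_i}^j$ and $h_{n_i}^*$ lie in $\mathcal P$ and within $P_N$ of $\bar h$, so we may take $Z=2D_N$.
- For $1\le i<j$, both points lie in $\Omega_{n_i}$, so we may take $\xi=2\varepsilon$.
- Let $t_n:=\tau_n+P_n$, $t_{-1}:=0$ and $\Delta_i:=t_{n_i}-t_{n_{i-1}}$. The tail-sum condition follows from (IV.3) and the triangle inequality. Moreover, $T=t_{n_k}\le2P_N$.

The lemma now bounds $\min_je_{n_j}$ by (IV.1).

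*(c)* Let $s\ge\varrho/(2\nu)$. If exactly $k\ge1$ of the errors exceed $s$, then (IV.1) and (IV.2) give $s<32rKP_N/k+s/2$. So at most $64rKP_N/s$ errors exceed $s$.

Put $c_n:=[2\nu e_n/\varrho-1]_+$ and $M:=128r\nu KP_N/\varrho$. We have shown that

$$
\#\{n\le N:c_n>c\}\le\frac M{1+c},\qquad c\ge0. \tag{C.2}
$$

Let $Y_n:=1+2\eta b_n/\varrho\ge1$. If $b_{n+1}>0$, then (C.1) gives

$$
Y_{n+1}\le(1-\eta)Y_n+\eta c_n\le(1-\eta+\eta c_n)Y_n.
$$

Otherwise $Y_{n+1}=1\le Y_n$. Thus $\log Y_n$ increases by at most $\log(1+\eta c_n)$ at each step. It decreases by at least $\eta$ whenever $b_{n+1}>0$ and $c_n=0$. Since $\log Y_{N+1}\ge0$, the number of steps of the latter kind is at most

$$
\frac1\eta\log Y_0+\frac1\eta\sum_{n=0}^N\log(1+\eta c_n).
$$

By (C.2), the second term is at most

$$
\int_0^\infty\frac{M\,dc}{(1+c)(1+\eta c)}=M\,\frac{\log(1/\eta)}{1-\eta}\le M\Big(1+\log\frac1\eta\Big),
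$$

where the quotient is read as $1$ for $\eta=1$. At most $M$ further steps have $c_n>0$. Adding the two counts proves (c). ∎

## Appendix D. Proof of Proposition IV.1

Let $L_n(h)$ be the least length of a polygonal path that starts at $\bar h$, visits $\Omega_0,\dots,\Omega_{n-1}$ in order, and ends at $h$. Put $\lambda_n:=\min L_n$.

By hypothesis, $W_n\ge\sigma_n$ for $n\le N$, so the truncation in (III.2) has no effect. Hence $W_n=L_n-\tau_{n-1}$, and $h_n$ minimizes $L_n$. We claim that

$$
L_n(h)^2\ge\lambda_n^2+\|h-h_n\|^2,\qquad h\in\mathcal H,\ n\le N. \tag{D.1}
$$

Let $v_{-1}=\bar h,v_0,\dots,v_n=h_n$ be a shortest path, and let $\ell_i$ be its length up to $v_i$. Length is a continuous convex function of the vertices. The optimality conditions therefore give subgradients $\theta_i$ of the norm at $v_i-v_{i-1}$, for $0\le i\le n$, such that $\theta_n=0$ and

$$
\langle\theta_i-\theta_{i+1},v-v_i\rangle\ge0,\qquad v\in\Omega_i,\ 0\le i<n. \tag{D.2}
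$$

Let $(v_i')$ be any admissible path ending at $h$, and put $z_i:=v_i'-v_i$. For $\|\theta\|\le1$, define

$$
\Phi(z,\theta,\ell):=\big(\|z\|^2+2\ell\langle\theta,z\rangle+\ell^2\big)^{1/2}.
$$

This is the norm of the pair $\big(z+\ell\theta,\ \ell\sqrt{1-\|\theta\|^2}\big)$ in $\mathcal H\times\mathbb R$.

We have $(\ell_i-\ell_{i-1})\theta_i=v_i-v_{i-1}$, and either $\|\theta_i\|=1$ or $\ell_i=\ell_{i-1}$. The triangle inequality thus gives

$$
\Phi(z_i,\theta_i,\ell_i)\le\Phi(z_{i-1},\theta_i,\ell_{i-1})+\|v_i'-v_{i-1}'\|.
$$

The first term on the right vanishes for $i=0$. For $i\ge1$, it is at most $\Phi(z_{i-1},\theta_{i-1},\ell_{i-1})$ by (D.2). So the length of $(v_i')$ is at least $\Phi(h-h_n,0,\lambda_n)$, which proves (D.1).

Since $\lambda_{n+1}=\min_{\Omega_n}L_n$, we obtain

$$
\lambda_{n+1}^2\ge\lambda_n^2+\operatorname{dist}(h_n,\Omega_n)^2.
$$

The true parameter path shows that $\lambda_{N+1}\le P_N$. Also $[e_n-\varepsilon]_+\le K\operatorname{dist}(h_n,\Omega_n)$. Summing proves the first assertion.

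If $\nu\varepsilon\le\varrho$, then (C.1) gives $b_{n+1}\le(1-\eta)b_n+\nu[e_n-\varepsilon]_+$. The second assertion follows from Young's convolution inequality and $\sum_{n\ge0}(1-\eta)^{2n}\le1/\eta$. ∎

## Appendix E. Proof of Theorem IV.2

Let $\bar h=0$, and let $\mathcal P$ be the centered ball of radius $R/2$, or $\mathcal H$ if $R=\infty$. For a finite set $\mathcal U\subset\mathcal G$ chosen below, consider

$$
x_{n+1}=(1-\eta)x_n-\varrho+\langle u_n,h_n^*\rangle,\qquad x_0=0,\qquad B(x)=x. \tag{E.1}
$$

An input $u$ is certified for $h$ exactly when $\langle u,h\rangle\ge2\varrho$. If $\langle u_n,h_n^*\rangle\le0$ for all $n<k$, then $x_1,\dots,x_k$ are unsafe.

Put $\delta:=10\varrho/D$ and $r:=r(\delta)$. There is nothing to prove if $r=0$. Otherwise $K>\delta$, so $KP/\varrho>10$. Hence

$$
q:=\Big\lfloor\frac{KP}{8\varrho}\Big\rfloor\ge\frac{KP}{16\varrho}.
$$

It suffices to force $rq$ unsafe instants.

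*Case $r=1$.* Take $\mathcal U=\{\pm g\}$ for some $g\in\mathcal G$. Since the controller is deterministic, we can recursively set $h_n^*:=-2\varrho u_n/K^2$ for $n<q$. Keep the parameter constant afterward. Each value admits a certified input and has norm $2\varrho/K<D/5$. The total variation is at most $4\varrho q/K\le P$, and $\langle u_n,h_n^*\rangle<0$ for $n<q$.

*Case $r\ge2$.* Choose $g_1,\dots,g_r\in\mathcal G$ with maximal Gram determinant, and let $\mathcal U:=\{\pm g_1,\dots,\pm g_r\}$. No subspace of dimension $r-1$ approximates $\mathcal G$ within $\delta$. So the determinant is positive, and by maximality each $g_i$ is at distance greater than $\delta$ from the span of the others.

Run the controller for $k:=rq$ steps on the states generated by (E.1) with the inner product replaced by zero. This defines $u_0,\dots,u_{k-1}$. For some index $i$, the inputs $\pm g_i$ occur at most $q$ times in total.

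Let $h^\circ\in\operatorname{span}\{g_1,\dots,g_r\}$ satisfy $\langle g_i,h^\circ\rangle=2\varrho$ and $\langle g_l,h^\circ\rangle=0$ for $l\ne i$. Then $\|h^\circ\|<2\varrho/\delta=D/5$.

Choose $j\ne i$. Changing the sign of $g_j$ if necessary, assume that $c:=\langle g_i,g_j\rangle\ge0$. Put

$$
d:=-\frac{2\varrho\,(g_i+g_j)}{K^2+c}.
$$

Then $\langle g_i,d\rangle=\langle g_j,d\rangle=-2\varrho$, and $\|d\|\le2\sqrt2\,\varrho/K<3\varrho/K<3D/10$. Define

$$
h_n^*:=\begin{cases}h^\circ+d,&n<k\text{ and }u_n=\pm g_i,\\ h^\circ,&\text{otherwise.}\end{cases}
$$

Both values have norm less than $D/2$, so they belong to $\mathcal P$. The input $g_i$ is certified for $h^\circ$, and $-g_j$ is certified for $h^\circ+d$. The total variation is at most

$$
\|h^\circ\|+2q\|d\|\le\frac P5+\frac{3P}4<P.
$$

Finally, $\langle u_n,h_n^*\rangle=0$ for every $n<k$. By induction, the actual closed loop agrees with the simulated one up to time $k$, so $x_1,\dots,x_k$ are unsafe. ∎

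## Appendix F. Proof of Proposition IV.2

Index the coordinates of $\mathbb R^r$ by $\mathbb F_p^2$. For each polynomial of degree at most $s$ over $\mathbb F_p$, take the indicator vector of its graph divided by $\sqrt p$. Let $\mathcal U$ consist of these $p^{s+1}$ unit vectors. Distinct polynomials agree at no more than $s$ points, so distinct vectors have inner product in $[0,s/p]$.

Use (E.1) with an added disturbance $w_n$, and with $\bar h=0$ and $\mathcal P=\mathcal H$. Simulate the controller for $k=p^{s+1}-1$ steps with $\langle u_n,h^*\rangle+w_n$ replaced by zero. Some $u^*\in\mathcal U$ is never selected.

Set $h^*:=2\varrho u^*$. Let $w_n:=-\langle u_n,h^*\rangle$ for $n<k$, and $w_n:=0$ afterward. Then $|w_n|\le2\varrho s/p=\varepsilon$, and $u^*$ is certified for $h^*$. The actual trajectory equals the simulated one, which is unsafe at times $1,\dots,k$. ∎
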